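# Sharp Large-Supply Guarantees for Adaptive Policies in the Prophet Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ units are allocated to applicants who arrive in random order, the best static threshold guarantees $\gamma_k\approx 1-0.399/\sqrt k$ times the prophet's value (Arnosti and Ma 2021). We ask how much of this loss an adaptive policy can recover when $k$ is large. We allow any number of goods, each with capacity at least $k$. Applicants have independent types from known distributions, and each uses at most one unit of each of at most $d$ goods. The model covers the $k$-unit prophet secretary problem, weighted $b$-matching, and XOS combinatorial auctions with clauses of size at most $d$.

For $d\le k^{1/20}$, we give a policy that guarantees $1-(\kappa+o(1))/\sqrt k$ times the prophet's value. Here $\kappa=\sigma_\star/\sqrt{2\pi}\approx 0.189$, and $\sigma_\star$ is the positive root of $1-2\sigma=e^{-2-2\sigma}$. If $d$ also tends to infinity, no online policy has a better constant, even with IID applicants. For a single good, we show that the best constant lies between $0.152$ and $\kappa$, but we do not determine it.

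The guarantee rests on a bound for the prophet's value that is accurate to $o(1/\sqrt k)$ for any number of goods. We prove this bound using differential privacy.

## 1. Introduction

A decision-maker holds a fixed supply and meets applicants one at a time. Each applicant must be served or turned away on the spot. The decision-maker knows the distribution of each applicant's needs and values, and is compared with a prophet who sees every realization in advance.

**The Prophet Secretary problem.** Suppose there are $k$ identical units, values are independent, and the arrival order is uniformly random. Arnosti and Ma (2021) showed that a static threshold guarantees
$$\gamma_k=1-e^{-k}k^k/k!\approx 1-1/\sqrt{2\pi k}$$
times the prophet's value, and that static thresholds can do no better. Against the fluid LP relaxation, no online policy of any kind can beat $\gamma_k$.

**Key questions and contributions.** These results leave open how well general policies can do against the prophet. Does adapting to realized demand reduce the leading term $1/\sqrt{2\pi k}$? If so, by how much, and does the gain survive when there are many goods?

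We show that adaptivity multiplies the leading term by at most $\sigma_\star\approx0.474$, provided that no applicant uses too many goods. We also show that this factor is exact for bundles of large but bounded size.

**Terminology and notation.** There are $m$ goods, and good $j$ has capacity $k_j\ge k$. Each of $n$ applicants independently draws a *type* from her own known, finitely supported distribution. Applicants arrive in uniformly random order, revealing their identity and type.

A type is a finite menu of *options* $(y,z)\in\mathbb R_+^m\times[0,1]^m$. An option uses $z_j$ units of good $j$ and derives value $y_j$ from it, with $y_j=0$ when $z_j=0$. The vector $z$ has at most $d$ nonzero entries. Menus are closed under *deleting* a good, meaning setting $y_j=z_j=0$.

A policy picks one option for each arrival, within the capacities, and earns $\sum_j y_j$. Its *performance* is its expected total earnings. The *prophet's value* $\mathcal{PHT}$ is the expected value of the best feasible choice in hindsight.

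With $m=d=1$ and $z\in\{0,1\}$, this is the prophet secretary problem. Our bounds do not depend on the size of the supports, so rounding extends them to general value distributions with finite means. With $d=1$ we obtain weighted $b$-matching and generalized assignment. An XOS valuation corresponds to the menu of all restrictions of its additive clauses.

Let $\sigma(t)\in[0,1/2)$ be the increasing function defined by
$$-\sigma(t)-\tfrac12\log(1-2\sigma(t))=t,\qquad\text{so that}\qquad (\sigma^2)'=1-2\sigma. \tag{1}$$
Set $\sigma_\star=\sigma(1)\approx0.4738$ and $\kappa=\sigma_\star/\sqrt{2\pi}\approx0.189$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$.

### 1.1 An Upper Bound for All Online Policies

**Theorem 1.** *For every $\eta>0$ there is a $d$ such that, for all sufficiently large $k$, the following holds. There is an IID instance with $d$ goods of capacity $k$ on which every online policy has performance at most $\big(1-(\kappa-\eta)/\sqrt k\big)\mathcal{PHT}$.*

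The proof uses a finite version of the following example.

**Example 1.** There are $m$ goods, and every allocated unit is worth $1$. Applicants arrive as a Poisson process on $[0,1]$. Fix $A>0$. For each good, *rigid* applicants who want one unit of that good arrive at rate $k-A\sqrt k$. *Flexible* applicants arrive at rate $2A\sqrt k$. A flexible applicant draws $U$ uniformly from $[-A,A]$ and can use one unit each of any $\lfloor m\Phi(U)\rfloor$ distinct goods.

The flexible applicants are just flexible enough for the prophet to fill nearly all the capacity that the rigid applicants leave. An online policy must place them before it knows where that capacity will be.

### 1.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $d\le1/\delta$ and $k\ge\delta^{-20}$, then on every instance there is an online policy that solves at most $1/\delta$ linear programs and has performance at least*
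$$\Big(1-\frac{\kappa+C\sqrt\delta}{\sqrt k}\Big)\mathcal{PHT}.$$

The bound does not depend on the number of goods, the number of applicants, or the range of values. Let $\rho(k,d)$ be the best fraction of the prophet's value that can be guaranteed on all instances with parameters $k$ and $d$. Taking $\delta=k^{-1/20}$ and using Theorem 1 gives our main conclusion.

**Corollary 1.** *If $d\le k^{1/20}$, then $\rho(k,d)\ge1-\kappa/\sqrt k-O(k^{-21/40})$. If, in addition, $d\to\infty$, then*
$$\sqrt k\,\big(1-\rho(k,d)\big)\longrightarrow\kappa .$$

Equation (1) has an informal explanation. Measure demand in standard deviations. The prophet sees a standard normal demand shock and adjusts the allocation to cancel it. An online policy can afford, at every instant, an adjustment with this same distribution. If its accumulated excess demand $X_t$ has standard deviation $\sigma(t)$, it chooses the adjustment $X_t/\sigma(t)$. Then $dX_t=dB_t-X_t\,dt/\sigma(t)$, whose variance obeys (1). The excess that remains at the end costs $\mathbb E[X_1^+]=\kappa$.

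### 1.3 One Good, and Unrestricted Bundles

Theorem 2 applies to the original single-good problem. There, little room remains for improvement.

**Proposition 1.** *For all sufficiently large $k$, there is an IID instance of the $k$-unit prophet secretary problem on which every online policy has performance at most $(1-0.152/\sqrt k)\,\mathcal{PHT}$.*

At the other extreme, some restriction on $d$ is necessary. The next result extends a construction of Esfandiari and Hajiaghayi (2026) from one copy to $k$ copies.

**Proposition 2.** *For every $k$ and $\eta>0$, there is an instance with XOS applicants and $k$ copies of each good on which every online policy has performance at most $(\gamma_k+\eta)\,\mathcal{PHT}$.*

### 1.4 A New Bound on the Prophet's Value

The fluid LP is too optimistic a benchmark for Theorem 2. We show that the prophet does essentially no better than a fluid LP whose capacities are reduced by the random demand shock (Lemma 3). This needs proof because the optimal allocation may change completely under a small shock, and the number of goods may be arbitrarily large.

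We compute prices from a noisy version of the shock. These prices are differentially private, so they cannot overfit the realized applicants. The multiplicative error from privacy then applies only to a nonnegative regret term, which is already of relative order $1/\sqrt k$.

### 1.5 Roadmap

Section 2 reviews earlier work. Sections 3 and 4 prove Theorems 2 and 1. Section 5 discusses what remains open, and also proves a conjecture of Arnosti and Ma about static thresholds. The lemmas and Propositions 1 and 2 are proved in the Appendices.

## 2. Literature Review

### 2.1 Prophet Inequalities and Re-solving

**Random arrival order.** Esfandiari et al. (2017) introduced the prophet secretary problem. Ehsani et al. (2018) obtained the guarantee $1-1/e$ for XOS auctions with one copy of each good. Chen et al. (2025) improved on it for matching, and Esfandiari and Hajiaghayi (2026) showed that it is tight for general XOS valuations.

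**Re-solving.** Repeatedly solving a fluid LP is a standard technique in revenue management (Jasin and Kumar 2012, Bumpensanti and Wang 2020). Besbes et al. (2025) show how the order of regret depends on the value distribution near the margin. These papers let the horizon grow with the distribution fixed, whereas we allow the instance to depend on $k$.

**Privacy.** We use the Laplace mechanism of Dwork et al. (2006) and the principle that private statistics generalize (Dwork et al. 2015, Bassily et al. 2016). Lemma 2 is a version of this principle, in the posterior form used by Jung et al. (2020). Private dual prices for packing problems appear in Hsu et al. (2016).

### 2.2 Comparison to Existing Results

The leading constant $1/\sqrt{2\pi}$ appears in Yan (2011) for IID values and in Devanur et al. (2012) for stochastic AdWords. The result of Arnosti and Ma (2021) extends to many goods with indivisible copies by treating each good separately. Chawla et al. (2025) obtain $1-1/\sqrt{k+3}$ for XOS buyers in adversarial order. All of these guarantees hold against the fluid LP.

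For one good and IID values, Jiang et al. (2023) characterize the optimal ratio by a linear program. Brustle et al. (2024) and Molina et al. (2024) give guarantees through systems of differential equations. Kong and Murthy (2026) note that the explicit dependence of the optimal ratio on $k$ is open, and they analyze a fixed distribution as $n\to\infty$. We know of no earlier worst-case guarantee with an explicit leading constant below $1/\sqrt{2\pi}$, even in this special case.

| Setting | Earlier work | This paper |
|---|---|---|
| One good, static thresholds | $c=0.399$ | |
| One good, all policies | $c\le0.399$ | $0.152\le c\le\kappa$ |
| Weighted $b$-matching | $c\le0.399$ | $0.152\le c\le\kappa$ |
| XOS, $d\to\infty$, $d\le k^{1/20}$ | $c\le0.399$ | $c=\kappa\approx0.189$ |
| XOS, unrestricted $d$ | $c\le0.399$ | $c=0.399$ |

*Table 1. The leading constant $c$ in the best guarantee $1-c/\sqrt k$ under random arrival order. The entry $0.399$ stands for $1/\sqrt{2\pi}$.*

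## 3. Proof of Theorem 2

In this section and Appendix A, $O(\cdot)$ hides absolute constants, and $\delta$ is smaller than a suitable absolute constant. Write $\mathbf k=(k_j)_j$, and set
$$s=\delta^2\sqrt k,\qquad \varepsilon=8\delta^{-3}/\sqrt k\le8\delta^7 .$$
A *noise vector* has independent coordinates with density $e^{-|u|/s}/(2s)$.

The policy draws $n$ uniform times in $[0,1]$ and assigns them, in increasing order, to the arrivals. The resulting arrival times $T_i$ are independent and uniform. Each applicant also receives an independent uniform seed. Let $\theta_i$ consist of her type, seed and arrival time. For a function $f$ of $\theta_i$ and other arguments, $\overline f$ denotes its average over $\theta_i$ with the other arguments held fixed.

### 3.1 The Fluid Relaxation

A *rule* $x$ specifies, for each applicant and type, a distribution over the menu. Using her seed, applicant $i$ *requests* an option $(y_i(x),z_i(x))$, of value $v_i(x)=\sum_jy_{ij}(x)$. Define
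$$\mathrm{val}(x)=\sum_i\overline{v_i(x)},\qquad \ell(x)=\sum_i\overline{z_i(x)},\qquad W=\max\{\mathrm{val}(x):\ell(x)\le\mathbf k\}.$$
Then $W\ge\mathcal{PHT}$. Fix an optimal rule $x^*$, and mark its quantities with a star. Let $W_j=\sum_i\overline{y^*_{ij}}$, so that $\sum_jW_j=W$. Define
$$w_j=(1+\delta)W_j/k_j,\qquad \|a\|=\sum_jw_j|a_j|,\qquad \Lambda=W/\sqrt k .$$
We will often use the bounds
$$\langle w,\mathbf k\rangle\le2W,\qquad \sum_jw_j\sqrt{k_j}\le(1+\delta)\Lambda,\qquad \sum_jw_j\le 2W/k. \tag{2}$$
In particular, a noise vector $\zeta$ satisfies $\mathbb E\|\zeta\|\le2\delta^2\Lambda$.

For prices $p\ge0$, let $u_i(p)$ be the maximum of $\sum_j(y_j-p_jz_j)$ over applicant $i$'s menu, and let $U(p)=\sum_i\overline{u_i(p)}$. The *regret* of a rule at these prices is
$$g_i(x,p)=u_i(p)-v_i(x)+\langle p,z_i(x)\rangle\ge0,\qquad G(x,p)=\sum_i\overline{g_i(x,p)} .$$

For a shock $a\in\mathbb R^m$, consider the following linear program and its dual:
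$$R(a)=\max_{x:\ \ell(x)\le(1+\delta)\mathbf k}\ \mathrm{val}(x)-\big\|(\ell(x)+a-\mathbf k)^+\big\| \tag{3}$$
$$\phantom{R(a)}=\min_{0\le\lambda\le w,\ \mu\ge0}\ U(\lambda+\mu)+\langle\lambda,\mathbf k-a\rangle+(1+\delta)\langle\mu,\mathbf k\rangle. \tag{4}$$
By (4), $R$ is concave and $|R(a)-R(a')|\le\|a-a'\|$. When there are several optimal solutions, we take the one of least Euclidean norm.

**Lemma 1.** *We have $R(0)=W$, and $x^*$ is optimal in (3) at $a=0$. If $(\lambda,\mu)$ is optimal in (4) at $a$, and $x'$ is optimal in (3) at $a'$, then*
$$\delta\langle\mu,\mathbf k\rangle\le2\|a\|,\qquad G(x',\lambda+\mu)\le2\|a-a'\| .$$

### 3.2 Bounding the Prophet's Value

Call a random vector $H$ *private* if its conditional density given $(\theta_1,\dots,\theta_n)$ changes by a factor of at most $e^\varepsilon$ when one $\theta_i$ changes.

**Lemma 2.** *Let $H$ be private, and let $f_i=f_i(\theta_i,H)$ be integrable.*

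*(a) $\big|\mathbb E\sum_i(f_i-\overline{f_i})\big|\le2\varepsilon\,\mathbb E\sum_i\overline{|f_i|}$.*

*(b) If $|f_i|\le1$ and $\sum_i\overline{|f_i|}\le B$ always, then $\mathbb E\big|\sum_i(f_i-\overline{f_i})\big|\le2\varepsilon B+\sqrt{3B}$.*

*(c) If $0\le f_i\le1$ and $\sum_i\overline{f_i}\le B$ always, then for each $i$ and $u\ge0$,*
$$\mathbb E\big[e^{u\sum_{i'\ne i}f_{i'}}\mid H,\theta_i\big]\le\exp\big((e^u-1)e^\varepsilon B\big).$$

*(d) If an event $\mathcal A$ is determined by $H$ and $(\theta_{i'})_{i'\ne i}$, then $\mathbb P(\mathcal A\mid\theta_i)\le e^\varepsilon\,\mathbb P(\mathcal A)$.*

Let $\xi_i=z_i^*-\overline{z_i^*}$ and $\xi=\sum_i\xi_i$. Each coordinate $j$ of $\xi$ has variance at most $k_j$. The next lemma is the bound described in Section 1.4.

**Lemma 3.** *If $c:[0,1]\to\mathbb R$ satisfies $\int_0^1c^2\le1$ and $|c|\le\delta^{-1/2}$, then*
$$\mathbb E\,R\Big(\sum_ic(T_i)\xi_i\Big)\ge\mathcal{PHT}-O(\delta\Lambda).$$

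### 3.3 The Policy

Let $M=\lfloor1/\delta\rfloor-3$. Starting at time $0$, take consecutive intervals $I_1,\dots,I_{M+1}$ with lengths $\tau_1=\dots=\tau_M=\delta$ and $\tau_{M+1}=\delta^4$. They end at a time $t_0\in[1-4\delta,1-2\delta]$.

Requests follow a rule $x^r$ during $I_r$, and follow $x^*$ after $t_0$. Each request is granted after deleting any good whose remaining capacity is insufficient.

To choose the rules, we track two statistics:
$$\Xi_r=\sum_{i:\,T_i\in I_r}\xi_i,\qquad D_r=\sum_{i:\,T_i\in I_r}\big(z_i(x^r)-z_i^*\big)-\tau_r\big(\ell(x^r)-\ell^*\big).$$
The first is the demand shock under $x^*$. The second is the additional error caused by departing from $x^*$. The policy damps the first as in Section 1.2, and cancels the second in full during the next interval.

Set $\sigma_0=\delta$ and $X_0=0$. For $1\le r\le M$, define
$$a_r=X_{r-1}/\sigma_{r-1},\qquad X_r=X_{r-1}-\delta a_r+\Xi_r,\qquad \sigma_r^2=(\sigma_{r-1}-\delta)^2+\delta,$$
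and set $a_{M+1}=0$.

After each interval $r\le M$, the policy records $\hat\Xi_r=\Xi_r+\zeta_r$ and $\hat D_r=D_r+\zeta'_r$, where $\zeta_r,\zeta_r'$ are fresh noise vectors. Let $H$ be the list of all these records. Let $\hat a_r$ be computed like $a_r$, but from the $\hat\Xi$'s, and let $\hat D_0=0$. The rule $x^r$ is the solution of (3) at
$$b_r=\hat a_r+\hat D_{r-1}/\tau_r .$$
Write $o_r=(\ell(x^r)+b_r-\mathbf k)^+$ for its planned overdraft. Unless stated otherwise, sums over $r$ run from $1$ to $M+1$.

**Lemma 4.**

*(a) Each $a_r$ equals $\sum_ic_r(T_i)\xi_i$ for a function $c_r$ satisfying the conditions of Lemma 3. Also $\mathbb E\|\hat a_r-a_r\|=O(\delta\Lambda)$.*

*(b) $\mathbb E\big\|(\xi-\sum_r\tau_ra_r)^+\big\|\le(\kappa+O(\delta))\Lambda$.*

*(c) $H$ is private, $\mathbb E\|D_{M+1}\|=O(\delta\Lambda)$, and $\sum_r\mathbb E\|b_r\|=O(\delta^{-6}\Lambda)$.*

### 3.4 Completing the Proof

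Performance equals the value requested minus the value deleted. We bound each in turn.

**Lemma 5.** *The expected value requested by time $t_0$ is at least*
$$t_0\,\mathcal{PHT}+\sum_r\tau_r\mathbb E\|o_r\|-O(\delta\Lambda).$$

**Lemma 6.** *The expected value deleted from all requests is at most*
$$\sum_r\tau_r\mathbb E\|o_r\|+\big(\kappa+O(\sqrt\delta)\big)\Lambda.$$

The expected value requested after $t_0$ is $(1-t_0)W$. The overdraft terms in the two lemmas cancel, so the performance is at least
$$t_0\,\mathcal{PHT}+(1-t_0)W-\big(\kappa+O(\sqrt\delta)\big)W/\sqrt k. \tag{5}$$
Performance cannot exceed $\mathcal{PHT}$, and $1-t_0\ge2\delta$. Hence (5) implies $W-\mathcal{PHT}=O(W/(\delta\sqrt k))$, and so $\mathcal{PHT}\le W\le(1+O(\delta))\mathcal{PHT}$. Substituting these bounds into (5) proves Theorem 2. $\square$

## 4. Proof of Theorem 1

It suffices to analyze Poisson arrivals. Given a Poisson instance of total rate $\Gamma$, divide $[0,1]$ into $n$ equal parts. Let applicant $i$ be the first arrival in part $i$, with a null type if there is none. These applicants are IID, and any policy for them is a policy for the Poisson instance. Some arrival is omitted with probability at most $\Gamma^2/n$, so the prophet's values agree as $n\to\infty$.

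Consider Example 1, with $d=m$. Let $[u]_A$ denote $u$ clipped to $[-A,A]$.

### 4.1 The Prophet

Order the goods by their number of rigid applicants. Offer each flexible applicant the $\lfloor m\Phi(U)\rfloor$ goods with the fewest, and then delete any excess. The $h$-th good receives a Poisson number of flexible applicants, with mean $\sqrt k\,(A-[\Phi^{-1}(h/m)]_A)$.

Let $Z_{(1)}\le\dots\le Z_{(m)}$ be the order statistics of $m$ independent standard normals. By the central limit theorem and boundedness of second moments, the expected unused capacity divided by $m\sqrt k$ converges, as $k\to\infty$, to
$$\frac1m\sum_{h=1}^m\mathbb E\big([\Phi^{-1}(h/m)]_A-Z_{(h)}\big)^+ .$$
As $m\to\infty$, the empirical quantile function converges to $\Phi^{-1}$ in $L^1$, in expectation. The display therefore tends to $\mathbb E([Z]_A-Z)^+=\mathbb E(Z-A)^+$. Choosing $A$ large and then $m$ large gives, for all large $k$,
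$$\mathcal{PHT}\ge m\big(k-\tfrac\eta2\sqrt k\big). \tag{6}$$

### 4.2 Online Policies

Fix a policy. Let $C_j(t)$ count the rigid applicants for good $j$ by time $t$, served or not, plus the units of good $j$ given to flexible applicants. Put $Y_j(t)=(kt-C_j(t))/\sqrt k$. The policy earns at most
$$\sum_j\min(k,C_j(1))=mk-\sqrt k\sum_jY_j(1)^+. \tag{7}$$

Let $\sqrt k\,\beta_j(t)$ be the predictable rate at which good $j$ is given to flexible applicants, so $0\le\beta_j\le2A$. Define the concave function $J(q)=\varphi(\Phi^{-1}(q))$, with $J(0)=J(1)=0$. For any set $S$ of $qm$ goods,
$$\frac1m\sum_{j\in S}\beta_j(t)\le\int_{-A}^A\min(q,\Phi(u))\,du=\mathbb E\big[(A+[Z]_A)\mathbb 1\{Z>\Phi^{-1}(1-q)\}\big]\le Aq+J(q). \tag{8}$$
The last step holds because $Z-[Z]_A$ is nondecreasing in $Z$ and has mean zero.

Fix $\alpha\in(0,1/2)$. Let $\psi(x)=\mathbb E(x+\alpha Z)^+$, and define
$$F(t,x)=\frac1m\sum_j\mathbb E\,\psi(Y_j(t)-x).$$
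The function $\psi'$ takes values in $[0,1]$, and $\psi''$ and $\psi'''$ are bounded. The function $F$ is absolutely continuous in $t$, and $F,F_x,F_{xx}$ are jointly continuous. A Taylor expansion of the jumps gives, for almost every $t$,
$$F_t=\tfrac12F_{xx}-\frac1m\,\mathbb E\sum_j(\beta_j-A)\,\psi'(Y_j-x)+O_{A,\alpha}(k^{-1/2}).$$
Apply (8) to the sets $\{j:\psi'(Y_j-x)>v\}$, integrate over $v\in[0,1]$, and use Jensen's inequality. This yields
$$F_t\ge\tfrac12F_{xx}-J(-F_x)-\omega, \tag{9}$$
where $\omega=O_{A,\alpha}(k^{-1/2})$ is positive and does not depend on the policy.

Choose $t_\alpha$ with $\sigma(t_\alpha)=\alpha$, and put $\tilde F(t,x)=\mathbb E(\sigma(t+t_\alpha)Z-x)^+$. Then $\tilde F(0,\cdot)=F(0,\cdot)$. Writing $\sigma=\sigma(t+t_\alpha)$, we have
$$\tilde F_t=\sigma'\varphi(x/\sigma),\qquad \tilde F_{xx}=\varphi(x/\sigma)/\sigma,\qquad J(-\tilde F_x)=\varphi(x/\sigma).$$
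By (1), $\tilde F$ therefore satisfies $\tilde F_t=\frac12\tilde F_{xx}-J(-\tilde F_x)$.

We claim that $E=F-\tilde F+2\omega(1+t)$ is positive on $[0,1]\times\mathbb R$. Taking $S$ to be all goods in (8) shows that $\sum_j\mathbb EY_j(t)\ge0$, and hence $F\ge(-x)^+$. Meanwhile $\tilde F-(-x)^+\to0$ as $|x|\to\infty$, uniformly in $t$. So $E$ is positive at $t=0$ and for all large $|x|$.

If the claim fails, there is a first time $t>0$ at which $E(t,x)=0$ for some $x$. At that point $F_x=\tilde F_x$ and $F_{xx}\ge\tilde F_{xx}$. By (9) and continuity,
$$E(t,x)-E(t',x)\ge(\omega-o(1))(t-t')>0\qquad\text{as }t'\uparrow t.$$
This contradicts $E(t',x)>0$, and proves the claim.

Since $\psi(x)\le x^++\alpha$ and $\tilde F(1,0)\ge\kappa$, we conclude that
$$\frac1m\sum_j\mathbb E\,Y_j(1)^+\ge\kappa-\alpha-4\omega .$$
Take $\alpha<\eta/4$ and $k$ large. Combining this bound with (6) and (7) proves Theorem 1. $\square$

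## 5. Discussion

Random arrival of non-identical applicants is, to leading order, no harder than IID arrival in the regime of Corollary 1. This follows because Theorem 2 covers the former, while Theorem 1 uses only the latter.

Our guarantee is asymptotic. We have not optimized the error terms, and the proof gives no improvement on $\gamma_k$ at practical values of $k$. The policy also uses applicants' identities and cardinal values, which static thresholds can largely avoid. The exact constants for one good and for $b$-matching remain open.

**A conjecture about static thresholds.** Arnosti and Ma conjectured that the guarantee $\gamma_k$ can also be reached by setting the probability of a stockout. This has a short proof.

**Proposition 3.** *In the $k$-unit prophet secretary problem, let $D$ be the number of applicants who clear a static threshold, with independent tie-breaking. If $\mathbb P(D\ge k)=\mathbb P(\mathrm{Pois}(k)\ge k)$, then the threshold has performance at least $\gamma_k\mathcal{PHT}$.*

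*Proof.* Arnosti and Ma (2021, Lemma 1) show that the performance is at least $\mathcal{PHT}$ times the smaller of $\mathbb E\min(1,D/k)$ and $\mathbb E\min(1,k/(D+1))$. They also show that both expectations equal $\gamma_k$ when $D$ is replaced by $P\sim\mathrm{Pois}(k)$.

The variable $D$ is a sum of independent Bernoulli variables. By Newton's inequalities, $j!\,\mathbb P(D=j)$ is log-concave with interval support. Hence $\{j:\mathbb P(D=j)\ge\mathbb P(P=j)\}$ is a nonempty finite interval. The difference $\mathbb P(D\le j)-\mathbb P(P\le j)$ is negative before this interval, nondecreasing across it, and positive from its last point on.

The difference vanishes at $j=k-1$, so it is nonpositive before $k-1$ and nonnegative afterward. Thus $\min(D,k)$ stochastically dominates $\min(P,k)$, and $\max(P,k-1)$ stochastically dominates $\max(D,k-1)$. Both expectations are therefore at least $\gamma_k$. $\square$

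## Appendix A. Proofs for Theorem 2

**Proof of Lemma 1.** Let $p^*$ be optimal dual prices for the fluid LP, so that $W=U(p^*)+\langle p^*,\mathbf k\rangle$. By complementary slackness, $x^*$ requests only options that attain $u_i(p^*)$. Since goods can be deleted, each such option has $y_j\ge p_j^*z_j$. Moreover, $\ell_j^*=k_j$ whenever $p_j^*>0$. It follows that $p_j^*\le W_j/k_j\le w_j$. Using $x^*$ in (3) and $(p^*,0)$ in (4) now shows that $R(0)=W$.

Let $p=\lambda+\mu$. Weak duality gives $U(p)+\langle p,\mathbf k\rangle\ge W$, and $R(a)\le W+\|a\|$. Therefore
$$\delta\langle\mu,\mathbf k\rangle=R(a)-U(p)-\langle p,\mathbf k\rangle+\langle\lambda,a\rangle\le2\|a\| .$$
Next,
$$\langle\lambda,\ell(x')\rangle\le\langle\lambda,\mathbf k-a'\rangle+\|(\ell(x')+a'-\mathbf k)^+\|,\qquad \langle\mu,\ell(x')\rangle\le(1+\delta)\langle\mu,\mathbf k\rangle .$$
Substituting these into $G(x',p)=U(p)-\mathrm{val}(x')+\langle p,\ell(x')\rangle$ gives
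$$G(x',p)\le R(a)+\langle\lambda,a-a'\rangle-R(a')\le2\|a-a'\|.\qquad\square$$

**Proof of Lemma 2.** The $\theta_i$ are independent. By Bayes' rule, the joint law of $\theta_i$ and $(H,(\theta_{i'})_{i'\ne i})$ has density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to the product of their laws. This proves (d). It also shows that the law of $\theta_i$, given $H$ and any subset of the other $\theta$'s, has density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to its prior.

Condition on $H$, and reveal the $\theta_i$ one at a time. The conditional mean of $f_i$ is within $2\varepsilon\overline{|f_i|}$ of $\overline{f_i}$, which proves (a). If $|f_i|\le1$, its conditional variance is at most $3\overline{|f_i|}$. Orthogonality of martingale differences then proves (b).

For (c), reveal $\theta_i$ first. Each later factor $e^{uf_{i'}}$ has conditional mean at most $1+(e^u-1)e^\varepsilon\overline{f_{i'}}$. $\square$

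**Proof of Lemma 3.** We first treat $c\equiv1$. Let $H'=\xi+\zeta$, where $\zeta$ is an independent noise vector. Changing one $\theta_i$ moves $\xi$ by at most $2d$ in $\ell_1$, so $H'$ is private. By (2), $\mathbb E\|H'\|=O(\Lambda)$.

Let $(\lambda,\mu)$ solve (4) at $H'$, and put $p=\lambda+\mu$. On every realization, the best value in hindsight is at most $\langle p,\mathbf k\rangle+\sum_iu_i(p)$. With $f_i=g_i(x^*,p)-\langle\mu,z_i^*\rangle$, we have
$$\sum_iu_i(p)=U(p)-\langle\lambda,\xi\rangle+\sum_i(v_i^*-\overline{v_i^*})+\sum_i(f_i-\overline{f_i}).$$
The first sum on the right has mean zero. By Lemma 1,
$$\sum_i\overline{|f_i|}\le G(x^*,p)+\langle\mu,\mathbf k\rangle\le(2+2/\delta)\|H'\|.$$
So by Lemma 2(a), the second sum has mean $O(\varepsilon\Lambda/\delta)=O(\delta\Lambda)$. Finally, (4) gives
$$\langle p,\mathbf k\rangle+U(p)-\langle\lambda,\xi\rangle\le R(H')+\langle\lambda,\zeta\rangle\le R(\xi)+2\|\zeta\| .$$
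Hence $\mathcal{PHT}\le\mathbb ER(\xi)+O(\delta\Lambda)$.

For general $c$ we use Lindeberg's replacement method. Let $R_s(a)=\mathbb ER(a+s\mathbf Z)$, where $\mathbf Z$ is a standard normal vector. This function is smooth and concave, and $|R_s-R|\le2\delta^2\Lambda$. Integrating by parts twice gives
$$\big|\nabla^3R_s(a)[h,h,h]\big|=s^{-2}\Big|\mathbb E\big[\langle\nabla R(a+s\mathbf Z),h\rangle\,(\langle\mathbf Z,h\rangle^2-|h|_2^2)\big]\Big|\le\frac{2\|h\|\,|h|_2^2}{s^2}.$$

Replace $\xi_i$ by $c(T_i)\xi_i$ one applicant at a time, expanding $R_s$ around the sum of the other terms. Recall that $T_i$ and $\xi_i$ are independent. The first-order terms have mean zero. The second-order term does not decrease, because $\int c^2\le1$ and $R_s$ is concave.

For the remainders, $|\xi_i|_2^2\le2d$, $\sum_i\mathbb E\|\xi_i\|\le4W$, and $\int|c|^3\le\delta^{-1/2}$. They therefore total
$$O(\delta^{-1/2}dW/s^2)=O(\delta^{-11/2}W/k)=O(\delta\Lambda).\qquad\square$$

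**Proof of Lemma 4.** (a) For $r\ge1$ we have $\sigma_r\ge\sqrt\delta$. By induction, $X_r=\sum_{q\le r}\pi_{rq}\Xi_q$, with $0\le\pi_{rq}\le1$ and $\delta\sum_q\pi_{rq}^2=\sigma_r^2$. For $2\le r\le M$, let $c_r$ equal $\pi_{r-1,q}/\sigma_{r-1}$ on $I_q$ for $q<r$, and zero elsewhere. Take $c_1=c_{M+1}=0$. These functions have the required properties.

Each coordinate of $\hat a_r-a_r$ has mean zero and variance at most $2s^2/\delta$. By (2), $\mathbb E\|\hat a_r-a_r\|=O(\delta^{3/2}\Lambda)$.

(b) Let $e_r=\sigma_r^2-\sigma(r\delta)^2$, so $e_1\le\delta$. For $r\ge2$,
$$\sigma_r^2=\sigma_{r-1}^2+\delta(1-2\sigma_{r-1})+\delta^2.$$
If $\sigma_{r-1}\ge\sigma(r\delta)$, then (1) gives $e_r\le e_{r-1}+\delta^2$. Otherwise $\sigma_r^2\le\sigma_{r-1}^2+\delta$ gives $e_r\le\delta$. Thus $e_M\le2\delta$. Now
$$\xi-\sum_r\tau_ra_r=X_M+\sum_{i:\,T_i>M\delta}\xi_i=\sum_ic_\star(T_i)\xi_i,$$
where $0\le c_\star\le1$ and $\int c_\star^2=\sigma_M^2+1-M\delta\le\sigma_\star^2+6\delta$.

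We use the $L^1$ Berry–Esseen theorem (Chen et al. 2011, Chapter 3). It implies that a sum of independent centered variables bounded by $1$, with total variance $V$, is within Wasserstein distance $O(1)$ of $\sqrt VZ$. So the positive part of coordinate $j$ has mean at most $\sqrt{(\sigma_\star^2+6\delta)k_j/(2\pi)}+O(1)$. Now apply (2).

(c) Fix a value of $H$, which determines every rule $x^r$. Applicant $i$ contributes to only one pair $(\Xi_r,D_r)$, and her contribution has $\ell_1$ norm at most $4d$. The conditional density of $H$ is a product of Laplace densities. Changing $\theta_i$ therefore changes it by a factor of at most $e^{8d/s}\le e^\varepsilon$.

Apply Lemma 2(b) with $f_i=\mathbb 1\{T_i\in I_r\}(z_{ij}(x^r)-z_{ij}^*)$ and $B=3\tau_rk_j$. By (2),
$$\mathbb E\|D_r\|=O(\varepsilon\tau_rW+\sqrt{\tau_r}\,\Lambda).$$
This is $O(\delta^{-2}\Lambda)$ for $r\le M$, and $O(\delta\Lambda)$ for $r=M+1$. Since $\mathbb E\|\hat a_r\|=O(\Lambda)$, we obtain $\mathbb E\|b_r\|=O(\delta^{-3}\Lambda)$ for $r\le M$, and $\mathbb E\|b_{M+1}\|=O(\delta^{-6}\Lambda)$. Summing completes the proof. $\square$

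**Proof of Lemma 5.** Define
$$N_r=\sum_{i:\,T_i\in I_r}\big(v_i(x^r)-v_i^*\big)-\tau_r\big(\mathrm{val}(x^r)-W\big).$$
The expected value requested by time $t_0$ is $\sum_r\mathbb E[\tau_r\mathrm{val}(x^r)+N_r]$. Let $(\lambda^r,\mu^r)$ solve (4) at $b_r$. This pair is also feasible in (4) at $a_r$, so
$$\mathrm{val}(x^r)=R(b_r)+\|o_r\|\ge R(a_r)+\|o_r\|-\langle\lambda^r,b_r-a_r\rangle .$$
By Lemmas 3 and 4(a), $\mathbb ER(a_r)\ge\mathcal{PHT}-O(\delta\Lambda)$. With $D_0=\zeta_0'=0$, we also have
$$\tau_r(b_r-a_r)=\tau_r(\hat a_r-a_r)+\zeta'_{r-1}+D_{r-1}.$$
Summed over $r$, the first two terms have expected norm $O(\delta\Lambda)$. It remains to show that
$$\mathbb EN_{M+1}+\sum_{r\le M}\mathbb E\big[N_r-\langle\lambda^{r+1},D_r\rangle\big]=O(\delta\Lambda). \tag{10}$$

Since $\ell(x^r)\le(1+\delta)\mathbf k$, scaling down the rule shows that $\mathrm{val}(x^r)\le(1+\delta)W$. Lemma 2(a) then gives $\mathbb EN_{M+1}=O(\varepsilon\delta^4W)=O(\delta\Lambda)$.

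For $r\le M$, put $p=\lambda^{r+1}+\mu^{r+1}$. The definition of regret gives $N_r-\langle\lambda^{r+1},D_r\rangle=\sum_i(f_i-\overline{f_i})$, where
$$f_i=\mathbb 1\{T_i\in I_r\}\Big(g_i(x^*,p)-g_i(x^r,p)+\big\langle\mu^{r+1},z_i(x^r)-z_i^*\big\rangle\Big).$$
By Lemma 1,
$$\sum_i\overline{|f_i|}\le\delta\big(G(x^*,p)+G(x^r,p)+3\langle\mu^{r+1},\mathbf k\rangle\big)=O(\|b_r\|+\|b_{r+1}\|).$$
By Lemmas 2(a) and 4(c), the sum in (10) is $O(\varepsilon\delta^{-6}\Lambda)=O(\delta\Lambda)$. $\square$

**Proof of Lemma 6.** Good $j$ is deleted from a request only if earlier requests for it total more than $k_j-1$.

*Before $t_0$.* Let $f_i$ be the amount of good $j$ that applicant $i$ requests by time $t_0$. Then
$$\sum_i\overline{f_i}\le t_0(1+\delta)k_j\le(1-\delta)k_j.$$
Apply Lemma 2(c) with $u=\delta/4$, followed by Markov's inequality. Given $H$ and $\theta_i$, the probability that good $j$ is deleted from $i$'s request is at most $\exp(\delta/4-\delta^2k/8)\le1/k$. Her request is determined by $H$ and $\theta_i$. The expected value requested by $t_0$ is $O(W)$, by Lemma 2(a). So the expected loss in this phase is $O(W/k)$.

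*After $t_0$.* Let $K_j(t)$ be the total request for good $j$ by time $t$. The total requested by applicants other than $i$ is determined by $H$ and their own $\theta$'s. By Lemma 2(d) and $e^\varepsilon\le1+\delta$, the expected loss on good $j$ is at most
$$(1+\delta)W_j\int_{t_0}^1\mathbb P\big(K_j(t)>k_j-1\big)\,dt\ \le\ w_j\,\mathbb E\Big(1+\sup_{t\ge t_0}\big(K_j(t)-k_jt\big)\Big)^+. \tag{11}$$
The inequality holds because $K_j(t)>k_j-1$ implies $k_j(1-t)<1+K_j(t)-k_jt$.

Define
$$\Delta=K(1)-(1-t_0)\ell^*-t_0\mathbf k,\qquad L_j=\sup_{t\ge t_0}\Big|\sum_{i:\,T_i>t}z_{ij}^*-(1-t)\ell_j^*\Big| .$$
Since $\ell^*\le\mathbf k$, the supremum in (11) is at most $\Delta_j+L_j$.

Given the $z^*_i$, the process $t^{-1}\sum_iz_{ij}^*(\mathbb 1\{T_i>t\}-(1-t))$ is a martingale as $t$ decreases from $1$. Its second moment at $t_0$ is $O(\delta k_j)$. Doob's inequality, together with $\mathbb E|\sum_iz^*_{ij}-\ell_j^*|\le\sqrt{k_j}$, gives $\mathbb EL_j=O(\sqrt{\delta k_j})$.

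Finally, $\ell(x^r)-\mathbf k\le o_r-b_r$, so
$$\begin{aligned}\Delta&=\xi+\sum_r\big(\tau_r(\ell(x^r)-\mathbf k)+D_r\big)\\&\le\Big(\xi-\sum_r\tau_ra_r\Big)+\sum_r\tau_ro_r+D_{M+1}-\sum_r\tau_r(\hat a_r-a_r)-\sum_{r\le M}\zeta_r' .\end{aligned}$$
By Lemma 4,
$$\mathbb E\|\Delta^+\|\le(\kappa+O(\delta))\Lambda+\sum_r\tau_r\mathbb E\|o_r\|.$$
Summing (11) over $j$ and using (2) completes the proof. $\square$

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Set $A=3$. Applicants of value $1$ arrive at Poisson rate $k-A\sqrt k$. *Low* applicants, with values uniform on $[0,1]$, arrive at rate $2A\sqrt k$. The reduction in Section 4 and rounding of values turn this into a finite IID instance, with arbitrarily small error.

The prophet's value is $k$ minus the expectation of $\int_0^1(k-\#\{\text{values above }v\})^+dv$. By the central limit theorem,
$$\frac{k-\mathcal{PHT}}{\sqrt k}\longrightarrow\mathbb E\int_0^1\big(A+Z-2A(1-v)\big)^+dv\le\frac{\mathbb E(A+Z)^2}{4A}=\frac56 .$$

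Now fix a policy. Let $N_t$ count arrivals of value $1$. Let $L_t$ and $V_t$ be the number and total value of accepted low applicants. Put $X_t=(N_t+L_t-kt)/\sqrt k$. The policy earns at most $N_1+V_1-\sqrt kX_1^+$. Since $X_1^+=(X_1+|X_1|)/2$, its performance divided by $\sqrt k$ is at most
$$\sqrt k-\frac A2+\mathbb E\Big[\frac{V_1-L_1/2}{\sqrt k}-\frac{|X_1|}2\Big]. \tag{12}$$

For $\alpha>0$, use the Hopf–Cole potential
$$\Psi(t,x)=-\frac1{2A}\log\mathbb E\exp\big(-A\,|x+\sqrt{1+\alpha-t}\,Z|\big).$$
It satisfies $\Psi_t+\frac12\Psi_{xx}=A\Psi_x^2$ and $|\Psi_x|\le\frac12$. Its second and third derivatives in $x$ are bounded for $t\le1$. By Jensen's inequality, $\Psi(1,x)\le(|x|+\sqrt\alpha)/2$.

Up to $O_\alpha(k^{-1/2})$, the drift of $(V_t-L_t/2)/\sqrt k-\Psi(t,X_t)$ is at most
$$2A\int_0^1\big(v-\tfrac12-\Psi_x\big)^+dv+A\Psi_x-\Psi_t-\tfrac12\Psi_{xx}=A\big(\tfrac12-\Psi_x\big)^2+A\Psi_x-A\Psi_x^2=\frac A4 .$$
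Also $\Psi(0,0)\ge-A/4-\log(2\Phi(-A))/(2A)$. Hence (12) is at most
$$\sqrt k+\tfrac16\log(2\Phi(-3))+\sqrt\alpha/2+o(1).$$
Since $-\frac16\log(2\Phi(-3))-\frac56>0.1524$, taking $\alpha$ small proves the proposition. $\square$

**Proof of Proposition 2.** Each of $n>k$ applicants draws an independent uniform label in $[L]$. There is one good for each map $f$ from $[L]^n$ to the $k$-element subsets of $[n]$. For every profile $b\in[L]^n$ whose $i$-th entry is her label, applicant $i$ has a clause giving value $1$ to each good in $\{f:i\in f(b)\}$.

By using the true profile of labels for every applicant, the prophet allocates all $k$ copies of every good.

An online policy commits to a profile for each applicant when she arrives. A later applicant can use the same profile only if it predicted her label, which has probability $1/L$. So with probability at least $1-n^2/L$, all the chosen profiles are distinct. In that case, a uniformly random good lies in $\mathrm{Bin}(n,k/n)$ of the chosen clauses. The policy therefore earns at most
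$$\frac1k\,\mathbb E\min\big(\mathrm{Bin}(n,k/n),k\big)+\frac{n^2}L$$
times the prophet's value. Letting $L\to\infty$ and then $n\to\infty$ gives $\gamma_k$. $\square$
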